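\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{scheme}{Scheme}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\lip}[1]{\lVert#1\rVert_{\mathrm{Lip}}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Pn}{P^{\perp}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{Local Convergence in Continual Nonlinear Regression\\ under Any Task Ordering via a Logarithmic Potential}
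\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze realizable continual regression with nonlinear models, such as deep ReLU networks.
In a linear model, training on a task never moves the parameters away from a joint solution, and the known rates build on this fact.
It is false for networks, whose solution sets are nonconvex and may be singular or tangent to one another.
We prove that near every joint solution it holds up to a factor $1+\eps$ that \emph{does not accumulate over time}.
This is true for every locally Lipschitz subanalytic model, every ordering of finitely many tasks, and explicit, implicit, or no regularization.
Nothing is assumed about the tangent kernel or about how the solution sets meet.
As a result, the parameters converge, and the cumulative loss obeys the same bound as in linear regression.
Suitable regularization schedules then attain the optimal $O(1/k)$ rate.
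The unregularized case shows that successive projections onto finitely many closed subanalytic sets converge locally, in any order.
The proof constructs one strongly convex potential that training on each task decreases.
\end{abstract}

\section{Introduction}

A continual learner trains on one task at a time and should end up solving all of them.
For linear regression with jointly realizable tasks in random order, the worst-case rate is now known.
Levinstein et al.~\cite{levinstein} attained the optimal $O(1/k)$ loss after $k$ iterations by increasing either an $\ell_2$ penalty or the implicit regularization of a finite step budget.
Derezi\'nski and Dong~\cite{dd} later attained it without regularization.
Levinstein et al.\ also asked what remains of the theory in nonlinear models.
There, their question of whether regularization is essential arises again.

The linear theory starts from one inequality.
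For every joint solution $w_\star$ and every task ordering $\tau$,
\begin{equation}\label{eq:linear}
\norm{w_k-w_\star}^2+2\sum_{t=1}^k\eta_t\,\cL(w_{t-1};\tau_t)\le\norm{w_0-w_\star}^2,
\end{equation}
where $\eta_t$ is an effective step size determined by the regularization strength.
In a nonlinear model, a step can increase the distance to $w_\star$, however close to $w_\star$ it starts.

Two standard tools do not repair this.
Linearization has an error quadratic in the distance to $w_\star$, whereas the residuals can be far smaller.
This happens when solution sets are tangent or when redundant neurons vanish or merge.
Arguments based on the \L{}ojasiewicz inequality tolerate such degeneracy, but they need an objective that decreases.
The average loss does not decrease, because training on one task causes forgetting on others.

We show that \eqref{eq:linear} nevertheless survives near every joint solution, with its right-hand side multiplied by $1+\eps$.

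\paragraph{Summary of contributions.}
The results cover all finite networks built from analytic operations and maxima.
Table~\ref{tab} compares them with earlier work.
\begin{itemize}[leftmargin=0.5cm,itemsep=3pt]
\item We construct a strongly convex potential, close to $\frac12\norm{w-w_\star}^2\log(1/\norm{w-w_\star})$, that decreases on every task at every regularization strength (Theorem~\ref{thm:potential}).
\item We deduce the local form of \eqref{eq:linear} and convergence of the parameters under \emph{arbitrary} orderings (Theorem~\ref{thm:main}).
In particular, the method of projections converges locally for any finite family of closed subanalytic sets (Corollary~\ref{cor:proj}).
To our knowledge, this was not known without regularity assumptions, even for the cyclic ordering.
\item We obtain $O(1/k)$ rates with absolute constants for schedules that freeze the model, and polynomial last-iterate rates for bounded strengths (Section~\ref{sec:rates}).
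\item We locate the role of regularization.
It is never needed for convergence near a joint solution.
Farther away it can be indispensable, even when the average loss is a strongly convex quadratic (Proposition~\ref{prop:global}).
\end{itemize}

\begin{table}[t]
\centering\small
\caption{\textbf{Guarantees for jointly realizable tasks.}
Results on projections are listed as results on the unregularized scheme.
The first two rows are global and the others are local.}
\label{tab}
\medskip
\begin{tabular}{lllll}
\toprule
Paper & Model or solution sets & Ordering & Regularization & Guarantee\\
\midrule
\cite{levinstein} & linear & random & increasing & loss $O(1/k)$\\
\cite{dd} & linear & random & none & loss $O(1/k)$\\
\midrule
\cite{ltt} & regular, with an error bound & cyclic & none & linear convergence\\
\cite{dil} & two semialgebraic sets & cyclic & none & a subsequence converges\\
\cite{nr} & two subanalytic sets, one regular & cyclic & none & convergence, $O(k^{-a})$\\
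\midrule
\textbf{Here} & any subanalytic & any & any or none & convergence\\
\textbf{Here} & any subanalytic & bounded gaps & bounded or none & convergence, $O(k^{-a})$\\
\textbf{Here} & any subanalytic & random & random freezing & loss $O(1/k)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Setting: Continual nonlinear regression with or without regularization}

\paragraph{Notation.}
We write $\norm{\cdot}$ for the Euclidean or spectral norm and $\partial$ for the Clarke subdifferential.
We set $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$, and $0\log(1/0)=0$.
A set or function is \emph{definable} if it is globally subanalytic~\cite{vddm}.

A model $f(w;\cdot)$ with parameters $w\in\R^d$ is trained on tasks $(X_1,y_1),\dots,(X_M,y_M)$.
At iteration $t$ it sees task $\tau_t\in[M]$.
Unless stated otherwise, the ordering $\tau$ may be chosen by an adversary who observes the iterates.

\begin{definition}[Losses and solution sets]
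Let $\varrho_m(w)=\norm{f(w;X_m)-y_m}$, and define
\[
\cL(w;m)=\tfrac12\varrho_m(w)^2,\qquad
\cL(w)=\frac1M\sum_{m=1}^M\cL(w;m),\qquad
Z_m=\{w:\varrho_m(w)=0\},\qquad Z=\bigcap_{m=1}^MZ_m.
\]
\end{definition}

\begin{assumption}[Subanalytic model and joint realizability]\label{asm}
On every closed ball, each $\varrho_m$ is Lipschitz and definable.
The set $Z$ is nonempty.
\end{assumption}

The first condition holds for every finite composition of real-analytic maps and maxima.
This includes ReLU, GELU and sigmoid activations, max pooling, softmax attention, and normalization with a positive stabilizing constant.
We use no other property of $\varrho_m\ge0$, so classification with the squared hinge loss is covered too.

Throughout, we make Assumption~\ref{asm} and fix an open ball $\Omega$ that meets $Z$.
Let $R>0$ be a common Lipschitz constant of the $\varrho_m$ on $\Omega$.
For a linear model one can take the data radius $\max_m\norm{X_m}$.
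The two schemes below are those of~\cite{levinstein}, with a general model in place of the linear one.

\begin{scheme}[Explicit regularization]\label{s1}
Given $\lambda_t\in(0,\infty)$, choose any
\[
w_t\in\argmin_w\Big\{\cL(w;\tau_t)+\tfrac{\lambda_t}{2}\norm{w-w_{t-1}}^2\Big\}.
\]
For $\lambda_t=0$, the \emph{unregularized} scheme, $w_t$ is any point of $Z_{\tau_t}$ nearest to $w_{t-1}$.
For $\lambda_t=\infty$, set $w_t=w_{t-1}$.
\end{scheme}

\begin{scheme}[Finite step budgets]\label{s2}
Starting at $w_{t-1}$, take $N_t\ge1$ steps $w\leftarrow w-\gamma_tg$ with $g\in\partial\cL(w;\tau_t)$ and $0<\gamma_t\le1/R^2$.
The result is $w_t$.
\end{scheme}

\paragraph{Regularization strength.}
The effective step size is $\eta_t=1/(\lambda_t+R^2)$ in Scheme~\ref{s1} and $\eta_t=\gamma_t$ in Scheme~\ref{s2}.
The strengths, and the choice of scheme, may vary arbitrarily with $t$.

\section{Continual nonlinear regression decreases a single potential}

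Inequality \eqref{eq:linear} holds because $w-w_\star$, the gradient of $\frac12\norm{w-w_\star}^2$, is tangent to every solution set and points uphill for every loss.
Our main technical result provides a strongly convex function whose gradient has both properties in a nonlinear model.
It is proved in Appendix~\ref{app:potential}.

\begin{theorem}[Logarithmic potential]\label{thm:potential}
For every $\eps\in(0,1)$ there is a definable function $\sigma:\Omega\to(0,1)$ with the following property.
Let $z\in\Omega$ and $K=\log(1/\sigma(z))$.
Then there is a $C^1$ function $V_z:\R^d\to\R$, with $V_z(z)=0$ and $\nabla V_z(z)=0$, such that:
\begin{enumerate}[label=(\roman*),leftmargin=.8cm]
\item \textbf{Curvature.}
If $w$ and $w+v$ are within distance $r\le\frac12$ of $z$, then
\[
\Big((1-\eps)\log\frac1r-K\Big)\frac{\norm v^2}{2}
\le V_z(w+v)-V_z(w)-\ip{\nabla V_z(w)}{v}
\le\Big(\log\frac1{\norm v}+K\Big)\frac{\norm v^2}{2}.
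\]
\item \textbf{Tangency.}
If $p\in\Omega$ is a point of $Z_m$ nearest to $w$, then $\ip{\nabla V_z(p)}{w-p}=0$.
\item \textbf{Alignment.}
For all $m\in[M]$, $w\in\Omega$ and $g\in\partial\cL(w;m)$,
\[
\ip{\nabla V_z(w)}{g}\ge\Big(\log\frac1{\cL(w;m)}-K\Big)\cL(w;m).
\]
\end{enumerate}
\end{theorem}

The architecture and the data enter these bounds only through the additive constant $K$.
Near a solution, the logarithms dominate it.
Decreasing $\sigma$ preserves the theorem, so we also assume $K\ge2+2|\log R|$ and $\sigma(z)<\dist(z,\partial\Omega)$.

\paragraph{Proof idea.}
Consider the tangent curves $y=cx^a$ in the plane.
The gradient of $\frac12(x^2+ay^2)$ is tangent to all of them, but it depends on the exponent $a$, and a network has many such exponents.
The field $\big(x\log\frac1{|x|},\,y\log\frac1{|y|}\big)$ handles all exponents at once.
Along it, \emph{every} monomial $g$ changes at rate $g\log\frac1{|g|}$.
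By resolution of singularities, each point admits a velocity with this property, up to $O(|g|)$, for any finite list of bounded definable functions $g$.

These velocities are defined point by point, and the work is to turn them into a gradient.
We split the solution sets and the graphs of the losses into smooth cells.
For each cell we add a term of the form $\dist^2\log(1/\dist)$, which is convex up to a bounded error.
Comparison with the velocities shows that the remaining failure of tangency is a Lipschitz field.
A correction with bounded Hessian removes it.

\begin{lemma}[One-step decrease]\label{lem:step}
Apply Theorem~\ref{thm:potential} with $\eps\le\frac14$.
Let $z\in Z_m\cap\Omega$, $0<r\le\sigma(z)^{3/\eps}$, and $\norm{w-z}\le r/2$.
Obtain $w'$ from $w$ by one iteration of Scheme~\ref{s1}, or one inner step of Scheme~\ref{s2}, on task $m$ with effective step size $\eta$.
Then $\norm{w'-w}\le\norm{w-z}$, and
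\[
V_z(w)-V_z(w')\ge\frac{1-2\eps}{2}\,\log\frac1r\cdot\max\big\{\norm{w'-w}^2,\;2\eta\cL(w;m)\big\}.
\]
\end{lemma}

\section{Convergence and rates for realizable continual nonlinear regression}

\subsection{Convergence under any ordering and any regularization}

Lemma~\ref{lem:step} and the results of this subsection are proved in Appendix~\ref{app:conv}.

\begin{theorem}[Local convergence]\label{thm:main}
For every $\eps\in(0,1]$ there is a definable function $r_\eps:Z\cap\Omega\to(0,\infty)$ with the following property.
Suppose $w_\star\in Z\cap\Omega$ and $\norm{w_0-w_\star}\le r_\eps(w_\star)$.
Then, for every ordering and all regularization strengths in Schemes~\ref{s1} and~\ref{s2}:
\begin{enumerate}[label=(\roman*),leftmargin=.8cm]
\item For every $k$,
\[
\norm{w_k-w_\star}^2+2\sum_{t=1}^k\eta_t\,\cL(w_{t-1};\tau_t)\le(1+\eps)\norm{w_0-w_\star}^2.
\]
\item The iterates converge to a point $w_\infty$.
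It solves every task $m$ for which $\sum_{t:\tau_t=m}\eta_t=\infty$.
\end{enumerate}
\end{theorem}

Taking $\varrho_m=\dist(\cdot,Z_m)$ and $\lambda_t=0$ gives a statement about sets alone.

\begin{corollary}[Projections in any order]\label{cor:proj}
Let $Z_1,\dots,Z_M\subset\R^d$ be closed subanalytic sets, for instance closed semialgebraic sets, with a common point $w_\star$.
Let $w_t$ be any point of $Z_{\tau_t}$ nearest to $w_{t-1}$.
If $w_0$ is close enough to $w_\star$, then for every ordering $\tau$ the sequence converges.
Its limit lies in every set that is used infinitely often.
\end{corollary}

The radius $r_\eps(w_\star)$ can shrink as $w_\star$ approaches a singularity.
Since it is definable, we can still replace the condition on distance by a condition on the loss.

\begin{corollary}[A small loss is never catastrophically forgotten]\label{cor:loss}
For every compact $\mathcal K\subset\Omega$ there are $\ell_0>0$ and $c\in(0,\frac12)$ such that the following holds.
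If $w_0\in\mathcal K$ and $\cL(w_0)\le\ell_0$, then Theorem~\ref{thm:main} applies with $\eps=1$ and some $w_\star$ satisfying $\norm{w_0-w_\star}\le\cL(w_0)^c$.
In particular, under every ordering,
\[
\sup_k\max_m\cL(w_k;m)\le R^2\cL(w_0)^{2c}.
\]
\end{corollary}

\begin{remark}[Smoothness is not enough]
The sets $Z_1=\{0\}\cup\{4^{-j}\}_{j\ge1}$ and $Z_2=1.1\,Z_1$ are zero sets of $C^\infty$ functions on $\R$.
From $w_0=4^{-j}$, cyclic projections oscillate between $4^{-j}$ and $1.1\cdot4^{-j}$ forever.
\end{remark}

\subsection{Rates}\label{sec:rates}

Part (i) of Theorem~\ref{thm:main} bounds the cumulative loss.
A schedule that eventually freezes the model turns it into a bound on the final loss.
The remaining proofs are in Appendix~\ref{app:rates}.

\begin{definition}[Bounded gaps]
An ordering has \emph{gaps at most $G$} if every task appears in every $G$ consecutive iterations.
The cyclic ordering has $G=M$.
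\end{definition}

\begin{corollary}[Optimal rates via freezing]\label{cor:rate}
Let $\norm{w_0-w_\star}\le D\le r_\eps(w_\star)$ and run Scheme~\ref{s1}.
\begin{enumerate}[label=(\roman*),leftmargin=.8cm]
\item \textbf{Random orderings.}
Sample tasks uniformly with replacement, and independently sample $T$ uniformly from $\{0,\dots,k-1\}$.
Set $\lambda_t=\lambda\in[0,R^2]$ for $t\le T$ and $\lambda_t=\infty$ afterwards.
Then
\[
\E\,\cL(w_k)\le\frac{(1+\eps)R^2D^2}{k}.
\]
\item \textbf{Gaps at most $G\le k$.}
Let $\theta=\frac{(1+\eps)R^2D^2}{2\lfloor k/G\rfloor}$.
Set $\lambda_t=0$ if $\cL(w_{t-1};\tau_t)>\theta$, and $\lambda_t=\infty$ otherwise.
Then $\max_m\cL(w_k;m)\le\theta$.
\end{enumerate}
\end{corollary}

The bound in (i) does not involve the dimension, the depth, or the number of tasks, although the admissible radius does.
It is optimal up to a constant.
Indeed, the $\Omega(1/k)$ lower bound of~\cite{levinstein} uses linear tasks, so it rescales to $\Omega(R^2D^2/k)$ for arbitrarily small $D$.

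Without freezing, the last iterate converges at a polynomial rate.

\begin{theorem}[Rates for bounded strength]\label{thm:poly}
In the setting of Theorem~\ref{thm:main}, there is an exponent $a>0$, independent of the ordering and of the strengths, with the following property.
If the gaps and the budgets are bounded and $\inf_t\eta_t>0$, then $w_\infty\in Z$ and
\[
\norm{w_k-w_\infty}=O(k^{-a}),\qquad
\cL(w_k)=O(k^{-2a}),\qquad
\frac1k\sum_{t=k}^{2k}\cL(w_t)=O(k^{-1-2a}).
\]
\end{theorem}

\begin{remark}[No universal exponent]
For the single task $\varrho_1(w)=|w|^n$ with $n\ge2$, gradient steps give $w_t=w_{t-1}-\gamma nw_{t-1}^{2n-1}$.
Thus $w_k=\Theta(k^{-a})$ and $\cL(w_k)=\Theta(k^{-1-2a})$ with $a=1/(2n-2)$.
\end{remark}

\subsection{Where regularization is essential}

Near a joint solution, the unregularized scheme converges.
Regularization can be needed to reach such a neighborhood.

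\begin{proposition}[Global behavior]\label{prop:global}
Consider Scheme~\ref{s1} with a fixed coefficient $\lambda$ and the cyclic ordering.
\begin{enumerate}[label=(\roman*),leftmargin=.8cm]
\item Suppose the task losses have locally Lipschitz gradients and the gradient flow of $\cL$ from $w_0$ converges to a point of $Z$.
Then, for every sufficiently large finite $\lambda$, the iterates converge to a point of $Z$ at the rates of Theorem~\ref{thm:poly}.
\item There are two analytic tasks on $\R$ with $\cL(w)=w^2/4$, and an initialization, for which $\lambda=0$ gives $\cL(w_k)=\pi(k+2)/8$.
\end{enumerate}
\end{proposition}

\section{Related work}

\paragraph{Linear and convex continual learning.}
Evron et al.~\cite{evron} related unregularized continual linear regression to projection methods.
Optimal rates under random orderings are due to~\cite{levinstein,dd}, and Schliserman and Koren~\cite{sk} give near-optimal last-iterate bounds that cover convex solution sets.
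These results are global and need no freezing, so ours do not subsume them.

\paragraph{Nonlinear models.}
Doan et al.~\cite{doan} work in the kernel regime, where the model is linear.
Schliserman et al.~\cite{homog} analyze homogeneous deep networks, and Karpel et al.~\cite{karpel} analyze diagonal linear networks.
We use no such architectural structure.
For SGD, local rates under interpolation are known under Polyak--\L{}ojasiewicz-type conditions~\cite{aiming,kk}, which exclude degenerate solutions.
Property (iii) of Theorem~\ref{thm:potential} resembles the aiming condition of Liu et al.~\cite{aiming}.
Here it holds for each task separately, at every solution.

\paragraph{Projection methods.}
Convergence in arbitrary order is classical for subspaces~\cite{aa} and for convex sets in $\R^d$~\cite{ac}.
Polynomial rates are known for convex semialgebraic sets~\cite{bly}.
For nonconvex sets, local linear convergence follows from transversality or related regularity conditions~\cite{llm,dil,ltt}.
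Closest to Corollary~\ref{cor:proj} are two results on \emph{two} sets.
Drusvyatskiy, Ioffe and Lewis~\cite{dil} prove subsequential convergence for semialgebraic sets.
Noll and Rondepierre~\cite{nr} prove convergence at a polynomial rate for subanalytic sets when one of them is H\"older regular.
With two sets the step lengths never increase, and this monotonicity is lost with three.

\paragraph{Stratifications.}
We rely on the Lipschitz stratifications of Mostowski~\cite{mostowski} and Parusi\'nski~\cite{par88,par94}.
Stratifications are an established tool for subgradient methods on a single objective~\cite{ddkl}, where Lai and Song~\cite{ls} also combine Lipschitz stratifications with regular cells.
The field $x\log(1/|x|)$ is a dilation in logarithmic coordinates, a viewpoint that goes back to Bergman~\cite{bergman}.

\section{Discussion}

Near a joint solution, a subanalytic network obeys the stability and cumulative-loss bounds of a linear model, whatever the ordering and the regularization.
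The network need not be close to its linearization, and it need not have one.

\paragraph{Limitations.}
The radius $r_\eps$ and the exponent $a$ come from stratification and resolution theorems.
They depend on the task collection, and we give no quantitative lower bound on them.
The collection must be finite and jointly realizable.

\paragraph{Future work.}
Our $O(1/k)$ bounds for the last iterate use randomized or loss-dependent freezing.
We do not know whether a fixed strength, or the deterministic schedule of~\cite{levinstein}, attains this rate for all subanalytic models and all orderings with bounded gaps.
It would also be useful to bound $K$ for specific architectures.

\appendix

\section{Proof of the potential theorem}\label{app:potential}

A \emph{field} is a map $u$ from a subset of $\R^n$ to $\R^n$.
We write $\lip u$ for $\sup\norm u$ plus the Lipschitz constant of $u$.
We use the following published results.

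\begin{enumerate}[label=(F\arabic*),leftmargin=1cm]
\item\label{F1}
\emph{Definability}~\cite{vddm}.
Sets described by first-order formulas in definable sets are definable, and definable families of nonempty sets have definable selections.
For nonempty definable $E$, $\dim(\overline E\setminus E)<\dim E=\dim\overline E$.
If $\phi$ is definable and $\phi(s)\to0$ as $s\downarrow0$, then $\phi(s)<s^c$ for some $c>0$ and all small $s>0$.
\item\label{F2}
\emph{Lipschitz stratification}~\cite{par88}, \cite[\S1]{par94}.
Let $A$ be compact and definable of dimension $j$, with finitely many given compact definable subsets.
There are compact definable \emph{skeleta} $A=A^j\supset\dots\supset A^0\supset A^{-1}=\emptyset$ such that each $A^l\setminus A^{l-1}$ is empty or a smooth $l$-manifold.
Its connected components are the \emph{strata}, and each given subset is a union of strata.
Moreover, let $F$ be compact with $A^{j-1}\subset F\subset A$.
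Every field $u$ on $F$ tangent to the strata extends to such a field on $A$, of norm at most $C\lip u$, with $C$ independent of $F$ and $u$.
\item\label{F3}
\emph{Regular cells}~\cite{kurdyka}.
A bounded definable set is a finite disjoint union of definable smooth submanifolds that are \emph{quasiconvex}.
This means that any two points of a piece are joined within it by a path of length at most a constant times their distance.
\item\label{F4}
\emph{Uniformization and normal crossings}~\cite[Theorem~0.1 and \S4]{bm}.
A compact definable set is the image of a compact analytic manifold under an analytic map.
The map can be chosen so that, in suitable local charts, each of its coordinates is either zero or a monomial times a nonvanishing analytic function.
\item\label{F5}
\emph{Whitney extension}~\cite[Ch.~VI, \S2]{stein}.
Let $\nu$ be a field on a closed set $F$ with $\lip\nu\le b$ and $|\ip{\nu(x)}{x'-x}|\le b\norm{x'-x}^2$ for $x,x'\in F$.
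Then $\nu=\nabla\varphi$ on $F$ for some $\varphi\in C^1(\R^n)$ with $\lip{\nabla\varphi}\le C_nb$.
Also, off $F$ there is a smooth \emph{regularized distance} $\Delta$ with $c_n\dist(\cdot,F)\le\Delta\le\dist(\cdot,F)$, $\norm{\nabla\Delta}\le C_n$ and $\norm{\nabla^2\Delta}\le C_n/\Delta$.
\end{enumerate}

Until Section~\ref{app:finish}, fix finitely many compact definable subsets of $\R^n$ of dimension less than $n$, with union $Y$.
Constants in $O(\cdot)$ and $\lesssim$ depend on these sets and on choices made once.
They never depend on the points, fields, or scales under discussion.

\subsection{Cells}

Given a partition of $Y$ into submanifolds, called \emph{cells}, a field is \emph{tangent on} $F\subset Y$ if at every $x\in F$ it is tangent to the cell containing $x$.

\begin{lemma}\label{lem:cells}
The set $Y$ has a partition into quasiconvex definable smooth cells $S_1,\dots,S_I$ with the following properties.
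Each given set is a union of cells.
Each $Y_i=S_1\cup\dots\cup S_i$ is compact.
If $F$ is compact and $Y_{i-1}\subset F\subset Y_i$, then every tangent field $u$ on $F$ extends to a field $u'$ on $\R^n$ that is tangent on $Y$, with $\lip{u'}\lesssim\lip u$.
\end{lemma}

\begin{proof}
We define compact sets $Y=A_{n-1}\supset A_{n-2}\supset\cdots$ with $\dim A_j\le j$.
We also maintain a finite list of compact sets, starting with the given ones.
If $\dim A_j<j$, put $A_{j-1}=A_j$.
Otherwise, stratify $A_j$ by \ref{F2}, compatibly with its intersections with the listed sets, and split each $j$-dimensional stratum by \ref{F3}.
The $j$-dimensional pieces are open in $A_j$, and we declare them cells.
Let $A_{j-1}$ be the rest of $A_j$, and add all the skeleta to the list.

Order the cells by increasing dimension.
If $\dim S_i=j$, then $Y_i$ is $A_j$ minus some relatively open cells, so it is compact.

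A cell inside $A_{j-1}$ is connected, and it lies in or avoids each skeleton of $A_j$.
It therefore lies in one stratum of $A_j$.
Hence a tangent field on $F$ is tangent to those strata.
Since $F\supset A_{j-1}$ contains the $(j-1)$-skeleton, \ref{F2} extends the field to $A_j$.
The new points lie in $j$-dimensional cells, so the extension is tangent to the cells.
Repeat in each higher dimension, and then extend to $\R^n$ coordinate by coordinate.
\end{proof}

For $x\in Y$, let $P_x$ and $\Pn_x$ be the orthogonal projections onto the tangent and normal spaces of its cell.
Put $Y_0=\emptyset$, $\delta_0=1$, and $\delta_i(w)=1\wedge\dist(w,Y_i)$.
Let $\pi_i(w)$ be a definable choice of a nearest point in $Y_i$.

\begin{lemma}\label{lem:basic}
The following hold for every $i$.
\begin{enumerate}[label=(\alph*),leftmargin=.8cm]
\item If $x\in S_i$ and $x'\in Y$, then $\norm{\Pn_{x'}P_x}\lesssim\norm{x'-x}/\delta_{i-1}(x)$.
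If also $x'\in S_i$, the same bound holds for $\norm{\Pn_{x'}-\Pn_x}$.
\item If a field $u$ on $\R^n$ is tangent on $Y_{i-1}$, then the field $x\mapsto\Pn_xu(x)$ on $Y_i$ has norm $\lesssim\lip u$.
\item If a field $\nu$ on $Y_i$ vanishes on $Y_{i-1}$ and is normal on $S_i$, then $\nu=\nabla\varphi$ on $Y_i$ for some $\varphi$ with $\lip{\nabla\varphi}\lesssim\lip\nu$.
\item For a small constant $c_0\in(0,\frac12)$, define the tube $\cT_i=\{w:\delta_i(w)<c_0\delta_{i-1}(w)\}$.
On it, $\pi_i(w)\in S_i$, and $Q=\frac12\delta_i^2$ is smooth with
\[
\nabla Q=w-\pi_i(w),\qquad \nabla^2Q=\Pn_{\pi_i(w)}+O(\delta_i/\delta_{i-1}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $v$ be a unit tangent vector at $x$.
The field equal to $0$ on $Y_{i-1}$ and to $\delta_{i-1}(x)v$ at $x$ has norm at most $2$.
Its extension $u'$ satisfies $\Pn_{x'}u'(x')=0$, so $\delta_{i-1}(x)\norm{\Pn_{x'}v}\lesssim\norm{x'-x}$.
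For subspaces of equal dimension, $\norm{\Pn_{x'}-\Pn_x}=\norm{\Pn_{x'}P_x}$.

(b) Subtracting a tangent extension of $u|_{Y_{i-1}}$ does not change $\Pn u$.
We may thus assume $u=0$ on $Y_{i-1}$, so that $\norm{u(x)}\le\lip u\,\delta_{i-1}(x)$.
This handles pairs with a point in $Y_{i-1}$.
For $x,x'\in S_i$, use (a) and
\[
\Pn_{x'}u(x')-\Pn_xu(x)=(\Pn_{x'}-\Pn_x)u(x)+\Pn_{x'}\big(u(x')-u(x)\big).
\]

(c) We verify the hypothesis of \ref{F5}.
It is immediate if $x$ or $x'$ lies in $Y_{i-1}$.
Otherwise, join them by a path $c$ in $S_i$ of length $\lesssim\norm{x'-x}$.
Since $\nu$ is normal along $c$,
\[
|\ip{\nu(x)}{x'-x}|=\Big|\int\ip{\nu(x)-\nu(c(s))}{c'(s)}\,ds\Big|\lesssim\lip\nu\norm{x'-x}^2.
\]

(d) On the tube, each nearest point $x$ lies in $S_i$ and satisfies $\delta_{i-1}(x)\ge\delta_{i-1}(w)/2$.
Integrating (a) along a path as in (c) gives $\norm{\Pn_x(x'-x)}\lesssim\norm{x'-x}^2/\delta_{i-1}(x)$ for $x'\in S_i$.
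If $x$ and $x'$ are both nearest to $w$, then
\[
\norm{x'-x}^2=2\ip{w-x}{x'-x}\lesssim c_0\norm{x'-x}^2,
\]
so $x'=x$ when $c_0$ is small.
By (a), the second fundamental form at $x$ is $O(1/\delta_{i-1})$.
The shape operator $H$ in the normal direction $w-x$ is therefore $O(\delta_i/\delta_{i-1})$.
The implicit function theorem shows that $\pi_i$ is smooth with derivative $(\mathrm{Id}-H)^{-1}P_x$, which gives the claim.
\end{proof}

\subsection{The logarithmic terms}

For $w\notin Y_i$ and $r\in[0,1]$, define the positive semidefinite matrix
\[
\Lambda_i^r(w)=\sum_{j=1}^i\log\frac{\delta_{j-1}(w)\vee r}{\delta_j(w)\vee r}\;\Pn_{\pi_j(w)}.
\]
Its coefficients sum to $\log\frac1{\delta_i\vee r}$.
Up to a bounded error, $\Lambda_I^0$ will be the Hessian of the potential.
The next lemma says that nearby normal vectors are almost eigenvectors of this matrix.

\begin{lemma}\label{lem:eigen}
If $w\notin Y_i$, $x\in Y$, and $\norm{w-x}\le\delta_i(w)\vee r$, then
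\[
\Pn_x\Lambda_i^r(w)=\log\frac1{\delta_i(w)\vee r}\;\Pn_x+O(1).
\]
\end{lemma}

\begin{proof}
Let $s_j=(\delta_j\vee r)/(\delta_{j-1}\vee r)$.
The error equals $-\sum_j\log(1/s_j)\Pn_xP_{\pi_j(w)}$.
Terms with $s_j\ge c_0$ are bounded.
If $s_j<c_0$, then $\delta_{j-1}>r$ and $w\in\cT_j$.
Also $\norm{x-\pi_j(w)}\le2(\delta_j\vee r)$, so Lemma~\ref{lem:basic}(a) gives $\norm{\Pn_xP_{\pi_j(w)}}\lesssim s_j$.
Finally, $s\log(1/s)$ is bounded on $(0,1]$.
\end{proof}

\begin{lemma}\label{lem:bump}
For each $i$ and $h\in(0,1]$ there is $\psi_{i,h}\in C^1(\R^n)$, of class $C^2$ off $Y_i$, such that $\nabla\psi_{i,h}=0$ on $Y_i$ and
\[
\norm{\nabla\psi_{i,h}}\lesssim\delta_{i-1}\wedge h,\qquad
\nabla^2\psi_{i,h}=\log\frac{\delta_{i-1}\wedge h}{\delta_i\wedge h}\;\Pn_{\pi_i}+O(1)\quad\text{off }Y_i.
\]
Consequently, off $Y_i$,
\begin{equation}\label{eq:hess}
\nabla^2\sum_{j\le i}\psi_{j,1}=\Lambda_i^0+O(1),\qquad
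\nabla^2\sum_{j\le i}(\psi_{j,1}-\psi_{j,h})=\Lambda_i^h+O(1).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta$ be the regularized distance to $Y_{i-1}$ and set $\rho=h\Delta/(h+\Delta)$, with $\rho=h$ if $i=1$.
Uniformly in $h$,
\[
\delta_{i-1}\wedge h\lesssim\rho\le\delta_{i-1}\wedge h,\qquad\norm{\nabla\rho}\lesssim1,\qquad\norm{\nabla^2\rho}\lesssim1/\rho.
\]
Fix $\chi$, smooth on $(0,\infty)$, equal to $\frac s2\log\frac1s$ near $0$ and to $0$ for $s\ge c_0^2/8$.
On $\cT_i$ put $s=Q/\rho^2$ and $\psi_{i,h}=\rho^2\chi(s)$.
Put $\psi_{i,h}=0$ elsewhere.
The function vanishes near every boundary point of the tube outside $Y_{i-1}$.

On the tube,
\[
\nabla\psi_{i,h}=\chi'(s)\nabla Q+2\big(\chi(s)-s\chi'(s)\big)\rho\nabla\rho.
\]
For $0<s\le c_0^2/8$ we have
\[
\chi'(s)=\log(\rho/\delta_i)+O(1),\quad\chi-s\chi'=O(s),\quad s\chi''=O(1),\quad
\norm{\nabla Q}=\rho\sqrt{2s},\quad\norm{\nabla s}\lesssim\sqrt s/\rho.
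\]
Thus the gradient is $O(\rho)$ and tends to $0$ at $Y_i$, where $\psi_{i,h}$ vanishes to first order.
Differentiating again gives $\nabla^2\psi_{i,h}=\chi'(s)\nabla^2Q+O(1)$.
Now apply Lemma~\ref{lem:basic}(d), noting that $\chi'(s)\delta_i/\delta_{i-1}=O(1)$.
In the remaining region, $\psi_{i,h}=0$ and the logarithm in the statement is bounded.
The second identity in \eqref{eq:hess} uses $(\delta\wedge h)(\delta\vee h)=\delta h$.
\end{proof}

\subsection{Logarithmic velocities}

A dot denotes the derivative at $s=0$ along a curve defined for $s$ near $0$.

\begin{lemma}\label{lem:vel}
Let $E\subset\R^p$ be bounded and definable.
There is a constant $C_0$ such that through every point of $E$ passes a $C^1$ curve in $E$ along which each coordinate $g$ satisfies
\begin{equation}\label{eq:vel}
\Big|\dot g-g\log\frac1{|g|}\Big|\le C_0|g|.
\end{equation}
\end{lemma}

\begin{proof}
First let $E$ be compact.
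Apply \ref{F4}, and cover the manifold by finitely many relatively compact charts with coordinates $|\xi_l|<1$.
At a preimage $\xi$ of the given point, move along the line with velocity $\dot\xi_l=\xi_l\log(1/|\xi_l|)$.
This velocity is bounded.

Consider a coordinate $g=b(\xi)\prod_l\xi_l^{\alpha_l}$, where $b$, $1/b$ and $\nabla b$ are bounded.
If $g(\xi)\ne0$, then
\[
\frac{\dot g}{g}=\sum_{l:\alpha_l>0}\alpha_l\log\frac1{|\xi_l|}+\frac{\dot b}{b}
=\log\frac1{|g|}+\log|b|+\frac{\dot b}{b}.
\]
If $g(\xi)=0$, then some factor $\xi_l$ vanishes along the whole line, so $\dot g=0$.
Both cases give \eqref{eq:vel}.

For general $E$, use induction on the dimension.
The set $E'=E\cap\overline{\overline E\setminus E}$ has smaller dimension, so it contains suitable curves through its own points.
Near a point of $E\setminus E'$, the sets $E$ and $\overline E$ coincide, and the compact case applies.
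\end{proof}

On a closed ball containing $Y$, define bounded definable maps by $\Gamma_0(w)=w$ and
\[
\Gamma_i(w)=\Big(\Gamma_{i-1}(w),\ \Gamma_{i-1}(\pi_i(w)),\ w-\pi_i(w),\ \Pn_{\pi_i(w)},\ \mathbf 1[\pi_i(w)\in S_i]\Big).
\]
Call $w(s)$ an \emph{$i$-curve} if $\Gamma_i(w(s))$ is $C^1$ and all its coordinates satisfy \eqref{eq:vel}.
Here $C_0$ is any sufficiently large fixed constant, and later constants may depend on it.
By Lemma~\ref{lem:vel}, applied to the image of $\Gamma_i$, an $i$-curve passes through every point of the ball.

If $w(s)$ is an $i$-curve, then both $w(s)$ and $x(s)=\pi_i(w(s))$ are $(i-1)$-curves.
If $x=x(0)\in S_i$, then $x(s)$ stays in $S_i$, because the indicator is continuous along the curve.
With $v=w-x$, inequality \eqref{eq:vel} then gives
\begin{equation}\label{eq:curve}
\Pn_x\dot x=0,\qquad \partial_{\dot x}\Pn=O(1),\qquad
\dot w-\dot x=v\log\frac1{\norm v}+O(\norm v).
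\end{equation}
Here $\partial_{\dot x}\Pn$ is the derivative of the normal projection along $S_i$.
The last estimate uses $|v_l|\log(\norm v/|v_l|)\le\norm v$.

\subsection{From velocities to a gradient}

\begin{proposition}\label{prop:W}
For each $i=0,\dots,I$ there is $\Phi_i$ with $\lip{\nabla\Phi_i}<\infty$ such that $W_i=\sum_{j\le i}\psi_{j,1}-\Phi_i$ has these properties:
\begin{enumerate}[leftmargin=1.1cm]
\item[$(\mathrm T_i)$] The field $\nabla W_i$ is tangent on $Y_i$.
\item[$(\mathrm V_i)$] For every $i$-curve through a point $w$, there is a field $u$ on $\R^n$, tangent on $Y_i$, with $\lip u\lesssim1$ and $\dot w=\nabla W_i(w)+u(w)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $i=0$, take $W_0=0$ and the constant field $u=\dot w$.
Assume the claim for $i-1$.

\emph{Step 1: the normal component is Lipschitz.}
Define $\nu(x)=\Pn_x\nabla W_{i-1}(x)$ on $Y_i$.
It vanishes on $Y_{i-1}$.
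Fix $x\in S_i$, take an $i$-curve through $x$, and apply $\pi_i$ to it.
By $(\mathrm V_{i-1})$ for the resulting curve,
\[
\nabla W_{i-1}(x)=\dot x-u(x),
\]
where $u$ is tangent on $Y_{i-1}$ and $\lip u\lesssim1$.
The field $u$ depends on $x$, but this bound does not.
Thus $\nu(x)=-\Pn_xu(x)$, and Lemma~\ref{lem:basic}(b) gives
\begin{equation}\label{eq:nusize}
\norm{\nu(x)}\lesssim\delta_{i-1}(x).
\end{equation}

Now let $x'\to x$ within $S_i$, along a unit tangent direction $e$.
By \eqref{eq:hess} and the Lipschitz bound on $\nabla\Phi_{i-1}$,
\[
\frac{\nu(x')-\nu(x)}{\norm{x'-x}}
=(\partial_e\Pn)\dot x-(\partial_e\Pn)u(x)+\Pn_x\Lambda_{i-1}^0(x)e+O(1).
\]
Each of the three terms is bounded.
\begin{itemize}[leftmargin=.6cm,itemsep=1pt]
\item The second fundamental form is symmetric, so $(\partial_e\Pn)\dot x=(\partial_{\dot x}\Pn)e$. This is $O(1)$ by \eqref{eq:curve}.
\item Both $u$ and $\Pn u$ are $O(1)$-Lipschitz on $S_i$, so $(\partial_e\Pn)u(x)=O(1)$.
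\item Lemma~\ref{lem:eigen} with $w=x$, together with $\Pn_xe=0$, bounds the third term.
\end{itemize}
The pointwise Lipschitz constant of $\nu$ on $S_i$ is therefore uniformly bounded.
By quasiconvexity, $\nu$ is Lipschitz on $S_i$.
By \eqref{eq:nusize}, it is bounded and Lipschitz on $Y_i$.

\emph{Step 2: tangency.}
Let $\varphi$ be given by Lemma~\ref{lem:basic}(c) for $\nu$, and set $W_i=W_{i-1}-\varphi+\psi_{i,1}$.
At every $x\in Y_i$ we have $\nabla W_i(x)=P_x\nabla W_{i-1}(x)$.
This proves $(\mathrm T_i)$.

\emph{Step 3: velocities.}
Take an $i$-curve through $w$.
It suffices to find $u'$, tangent on $Y_i$ and of norm $O(1)$, such that
\begin{equation}\label{eq:approx}
\dot w-\nabla W_i(w)-u'(w)=O(\delta_i(w)).
\end{equation}
Indeed, a nonzero remainder $b$ is removed by adding the field $w'\mapsto b\,(1-\norm{w'-w}/\delta_i(w))_+$.
This field vanishes on $Y_i$ and has norm $O(1)$.

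Suppose $w\notin\cT_i$, so that $\delta_{i-1}(w)\lesssim\delta_i(w)$.
Take $u$ from $(\mathrm V_{i-1})$, and let $u'$ be a tangent extension of $u|_{Y_{i-1}}$.
The fields $u'-u$, $\nabla\varphi$ and $\nabla\psi_{i,1}$ are all $O(\delta_{i-1})$.
This gives \eqref{eq:approx}.

Suppose $w\in\cT_i$, and let $x=\pi_i(w)\in S_i$.
Apply $(\mathrm V_{i-1})$ to the curve $\pi_i(w(s))$ and multiply by $P_x$ to obtain
\[
\dot x=\nabla W_i(x)+P_xu(x).
\]
By Lemma~\ref{lem:basic}(b), the tangent field $Pu$ on $Y_i$ has norm $O(1)$.
Let $u'$ extend it.
If $w=x$, we are done.
Otherwise $v=w-x$ is normal at $x$, and $\delta_i(x+sv)=s\norm v$ for $0<s\le1$.
By \eqref{eq:hess} and the transpose of Lemma~\ref{lem:eigen},
\[
\nabla W_i(w)-\nabla W_i(x)=\int_0^1\log\frac1{s\norm v}\,v\,ds+O(\norm v)=v\log\frac1{\norm v}+O(\norm v).
\]
By \eqref{eq:curve}, this equals $\dot w-\dot x+O(\norm v)$.
Since $u'(w)-u'(x)=O(\norm v)$, we obtain \eqref{eq:approx}.
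\end{proof}

Put $W=W_I$. Its gradient is bounded and tangent on $Y$.

\begin{lemma}\label{lem:curv}
There is a constant $C$ such that:
\begin{enumerate}[label=(\alph*),leftmargin=.8cm]
\item $\norm{\nabla W(w+v)-\nabla W(w)}\le\norm v\,(\log(1/\norm v)+C)$ whenever $\norm v\le1$.
\item If $w$ and $w+v$ are within distance $r\le1$ of $x\in Y$, then
\[
\ip{\nabla W(w+v)-\nabla W(w)}{v}\ge\log(1/r)\norm{\Pn_xv}^2-C\norm v^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Since $Y$ is definable and $\dim Y<n$, almost every segment meets it in a finite set.
The gradients are continuous, so it suffices to treat such segments.
The function $\Phi_I$ only affects $C$.

For (a), let $h=\norm v$.
By \eqref{eq:hess}, the Hessian of $\sum_j(\psi_{j,1}-\psi_{j,h})$ has norm at most $\log(1/h)+O(1)$.
The remaining sum $\sum_j\psi_{j,h}$ has gradient $O(h)$.

For (b), Lemma~\ref{lem:eigen} shows that along the segment,
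\[
\Lambda_I^0\succeq\Lambda_I^r=\log(1/r)\Pn_x+P_x\Lambda_I^rP_x+O(1).
\]
The middle term on the right is positive semidefinite. Integrate using \eqref{eq:hess}.
\end{proof}

The gradient of $W$ need not vanish at the desired center.
We can cancel it at a logarithmic cost.

\begin{lemma}\label{lem:center}
For every $x\in S_i$ there is a function $U$ such that $\nabla U$ is tangent on $Y$, $\nabla U(x)=\nabla W(x)$, and $\lip{\nabla U}\lesssim1+\log(1/\delta_{i-1}(x))$.
\end{lemma}

\begin{proof}
Suppose $\nabla U$ is tangent on $Y_{j-1}$.
By Lemma~\ref{lem:basic}(b,c), we can subtract a function so that $\nabla U$ is replaced by $P\nabla U$ on $Y_j$.
This increases $\lip{\nabla U}$ by at most a constant factor.
Call it the \emph{$j$-th correction}.

Let $\ell_j=1+\log(1/\delta_j)$.
We claim that for every $w\notin Y_j$ there is $U$ with $\nabla U$ tangent on $Y_j$, $\nabla U(w)=\nabla W(w)$, and $\lip{\nabla U}\lesssim\ell_j(w)$.
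For $j=0$, take a linear function.

For $j\ge1$, let $w'=\pi_j(w)$ if $w\in\cT_j$, and $w'=w$ otherwise.
Apply the claim for $j-1$ at $w'$, followed by the $j$-th correction.
Then $\lip{\nabla U}\lesssim\ell_j(w)$ and
\[
\norm{\nabla U(w)-\nabla W(w)}\lesssim\delta_j(w)\ell_j(w).
\]
In the first case, this follows from Lemma~\ref{lem:curv}(a), since $\nabla W(w')$ is tangent and so the gradients still agree at $w'$.
In the second case, the gradient of the correction vanishes on $Y_{j-1}$, and $\delta_{j-1}(w)\lesssim\delta_j(w)$.
Remove the discrepancy by adding an affine function vanishing at $w$, multiplied by a smooth cutoff supported within distance $\delta_j(w)/2$ of $w$.
This adds $O(\ell_j(w))$ to the norm and proves the claim.

Finally, take $j=i-1$ and $w=x$, and apply corrections $i,\dots,I$.
They do not change the gradient at $x$, which is already tangent.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:potential}}\label{app:finish}

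We treat the center as an additional variable.
Let $n=2d+1$ and $\Omega'=\eps^{-1}\overline\Omega$.
Apply the construction to the sets
\[
\mathcal D=\{(z/\eps,z,0):z\in\overline\Omega\},\qquad
\mathcal H=\Omega'\times\overline\Omega\times\{0\},\qquad
\mathcal G_m=\Omega'\times\{(w,\cL(w;m)):w\in\overline\Omega\}.
\]
Given $z\in\Omega$, let $S_i$ be the cell of $x=(z/\eps,z,0)$, and take $U$ from Lemma~\ref{lem:center}.
Define
\[
V_z(w)=(W-U)(z/\eps,w,0)-(W-U)(x),\qquad K=C_1\Big(1+\log\frac1{\delta_{i-1}(x)}\Big),
\]
where $C_1$ is a large integer independent of $z$.
Then $\sigma(z)=e^{-K}=e^{-C_1}\delta_{i-1}(x)^{C_1}$ is positive and definable.
Also $V_z(z)=0$ and $\nabla V_z(z)=0$.

\emph{Curvature.}
The cell of $x$ lies in $\mathcal D$, so
$\norm{P_x(0,v,0)}^2\le\norm v^2/(1+\eps^{-2})\le\eps\norm v^2$.
Integrate the two bounds of Lemma~\ref{lem:curv} along the segment.
The contribution of $U$ is at most $\frac12\lip{\nabla U}\norm v^2$ in absolute value, which $K$ absorbs.

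\emph{Tangency.}
The cell of $q=(z/\eps,p,0)$ lies in $\mathcal H\cap\mathcal G_m\subset\R^d\times Z_m\times\{0\}$.
On this cell, the function $(\zeta,w',s)\mapsto\norm{w'-w}^2$ is minimized at $q$.
Hence $(0,w-p,0)$ is normal at $q$, whereas $\nabla(W-U)(q)$ is tangent.

\emph{Alignment.}
First suppose that $\cL(\cdot;m)$ is differentiable at $w\in\Omega$, with value $L$ and gradient $g$.
Put $q=(z/\eps,w,0)$, $q'=(z/\eps,w,L)$ and $\nu=(0,g,-1)$.
The cell of $q'$ lies in $\mathcal G_m$, so $\nu$ is normal to it.
Since $g$ is bounded, every field $u$ tangent on $Y$ satisfies
\begin{equation}\label{eq:small}
|\ip{\nu}{u(q)}|=|\ip{\nu}{u(q)-u(q')}|\lesssim\lip u\,L.
\end{equation}

Apply Lemma~\ref{lem:vel} to the image of $\mathcal H$ under $\Gamma_I$, with the value of $\cL(\cdot;m)$ appended as a coordinate.
Provided $C_0$ was chosen large enough, this gives an $I$-curve in $\mathcal H$ through $q$ with
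\[
\ip{\nu}{\dot q}=\dot L=L\log(1/L)+O(L).
\]
By $(\mathrm V_I)$, we have $\nabla W(q)=\dot q-u(q)$ for a tangent field $u$ of norm $O(1)$.
Applying \eqref{eq:small} to $u$ and to $\nabla U$ yields
\[
\ip{\nu}{\nabla(W-U)(q)}\ge L\log(1/L)-KL.
\]
The cell of $q$ lies in $\mathcal H$, so the last coordinate of $\nabla(W-U)(q)$ is zero.
The left-hand side is therefore $\ip{g}{\nabla V_z(w)}$.

A Clarke subgradient is a convex combination of limits of gradients.
Both $\nabla V_z$ and the loss are continuous, so the inequality extends to all $w\in\Omega$ and $g\in\partial\cL(w;m)$. \qed

\section{Proofs of convergence}\label{app:conv}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Write $V=V_z$, $\varrho=\varrho_m$ and $A=\log(1/r)$, so that $3K\le\eps A$.
Within distance $r$ of $z$ we have $\varrho\le Rr$.
Since $K\ge2|\log R|$, alignment gives there
\begin{equation}\label{eq:align}
\ip{\nabla V}{g}\ge\big(\log(R/\varrho)-K\big)\varrho^2\ge(A-K)\varrho^2
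\qquad\text{for }g\in\partial\cL(\cdot;m).
\end{equation}

\emph{Scheme~\ref{s1}.}
The case $\lambda=\infty$ is trivial.
Otherwise, comparing $w'$ with the candidate $z$ gives $\norm{w'-w}\le\norm{w-z}$.
Thus $w'$ is within distance $r$ of $z$, and the curvature bound gives
\[
V(w)-V(w')\ge\ip{\nabla V(w')}{w-w'}+(1-2\eps)\tfrac A2\norm{w-w'}^2.
\]
If $\lambda=0$, the inner product vanishes by tangency, and $\varrho(w)\le R\norm{w-w'}$ finishes the proof.

If $\lambda>0$, then $\lambda(w-w')\in\partial\cL(w';m)$.
By \eqref{eq:align}, the inner product is at least $(A-K)\varrho(w')^2/\lambda$.
It remains to apply the Cauchy--Schwarz inequality:
\[
\varrho(w)^2\le\big(\varrho(w')+R\norm{w-w'}\big)^2
\le(\lambda+R^2)\Big(\frac{\varrho(w')^2}{\lambda}+\norm{w-w'}^2\Big).
\]

\emph{Scheme~\ref{s2}.}
Write $\varrho=\varrho(w)$.
Since $\norm g\le R\varrho$, we may assume $\varrho>0$.
Put $\kappa=\gamma R^2\le1$ and $b=\log(R/\varrho)\ge A$.
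The step has length at most $\kappa\varrho/R\le\norm{w-z}$, and its squared length is at most $\gamma\varrho^2=2\eta\cL(w;m)$.

The function $s^2(\log(1/s)+K)$ increases on $(0,1]$.
The upper curvature bound and \eqref{eq:align} therefore give
\[
V(w)-V(w')\ge\gamma\varrho^2(b-K)-\frac{\gamma\varrho^2}{2}\,\kappa\Big(b+K+\log\frac1\kappa\Big).
\]
Since $b+K\ge1$, the factor $\kappa(b+K+\log\frac1\kappa)$ is largest at $\kappa=1$.
The right-hand side is thus at least $\frac12\gamma\varrho^2(b-3K)\ge(1-\eps)\frac A2\gamma\varrho^2$.
\end{proof}

In the remaining proofs, we split each iteration of Scheme~\ref{s2} into its inner steps.
This only repeats tasks in the ordering and adds nonnegative terms to the sums.
Let
\[
e_t=\max\big\{\norm{w_t-w_{t-1}}^2,\;2\eta_t\cL(w_{t-1};\tau_t)\big\}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Apply Theorem~\ref{thm:potential} with $\eps'=1/\lceil5/\eps\rceil$, and set $r_\eps=\sigma^{3/\eps'}/4$.
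Let $D=\norm{w_0-w_\star}$.
If $D=0$, the iterates do not move.
Otherwise put $r=4D$, $A=\log(1/r)$ and $V=V_{w_\star}$.
Since $\log4\le K\le\eps'A/3$, the curvature bounds at $w_\star$ give
\[
V(w_0)\le(1+\eps')\tfrac A2D^2,\qquad
V(w)\ge(1-2\eps')\tfrac A2\norm{w-w_\star}^2\quad\text{if }\norm{w-w_\star}\le r.
\]
Suppose $w_0,\dots,w_{k-1}$ are within distance $2D$ of $w_\star$.
By Lemma~\ref{lem:step}, $w_k$ is within distance $r$.
Summing the lemma over the first $k$ steps yields
\begin{equation}\label{eq:energy}
\norm{w_k-w_\star}^2+\sum_{t=1}^ke_t\le\frac{1+\eps'}{1-2\eps'}D^2\le(1+\eps)D^2.
\end{equation}
In particular $\norm{w_k-w_\star}\le2D$, so \eqref{eq:energy} holds for all $k$ by induction.

(ii) The iterates have a cluster point $z\in\Omega$, and the step lengths tend to zero by \eqref{eq:energy}.
Choose $r\le\sigma(z)^{3/\eps'}$ so small that, within distance $r$ of $z$, every task not solved by $z$ has loss bounded away from zero, and $V_z(w)\ge\norm{w-z}^2$.

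Call step $t$ \emph{exceptional} if $\norm{w_{t-1}-z}\le r/2$ and $z\notin Z_{\tau_t}$.
By (i), the sum of $\eta_t$ over exceptional steps is finite.
Subgradients are bounded on $\Omega$, so a step has length $O(\gamma_t)$ in Scheme~\ref{s2} and $O(1/\lambda_t)$ in Scheme~\ref{s1}.
Both are $O(\eta_t)$ once $\eta_t\le1/(2R^2)$.
As $V_z$ is Lipschitz on $\Omega$, its increases at exceptional steps have a finite sum.
By Lemma~\ref{lem:step}, it does not increase at any other step that starts within distance $r/2$ of $z$.

Fix $\alpha\in(0,r/2)$.
Choose $t_0$ such that $\norm{w_{t_0}-z}<\alpha$, all later steps are shorter than $r/2$, and $V_z(w_{t_0})$ plus all later exceptional increases is less than $\alpha^2$.
By induction, $V_z(w_t)<\alpha^2$ and $\norm{w_t-z}<\alpha$ for all $t\ge t_0$.
Hence $w_t\to z$.
If $\cL(z;m)>0$, then (i) forces $\sum_{t:\tau_t=m}\eta_t<\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:loss}]
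Define
\[
D(w)=1\wedge\inf\{\norm{w-z}:z\in Z\cap\Omega,\ \norm{w-z}\le r_1(z)\},\qquad
\phi(s)=\sup\{D(w):w\in\mathcal K,\ \cL(w)\le s\},
\]
with $\inf\emptyset=\infty$ and $\sup\emptyset=0$.
Both functions are definable.
If $w^j\in\mathcal K$ and $\cL(w^j)\to0$, then a subsequence converges to some $z\in Z\cap\mathcal K$.
Along it, eventually $D(w^j)\le\norm{w^j-z}\to0$.
Thus $\phi(s)\to0$ as $s\downarrow0$.

By \ref{F1}, there are $c\in(0,\frac12)$ and $\ell_0\in(0,1)$ with $\phi(s)<s^c$ for $0<s\le\ell_0$.
This provides $w_\star$ when $\cL(w_0)>0$.
Otherwise take $w_\star=w_0$.
Finally, $\cL(w_k;m)\le\frac12R^2\norm{w_k-w_\star}^2\le R^2\norm{w_0-w_\star}^2$.
\end{proof}

\section{Proofs of the rates and of the global results}\label{app:rates}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
(i) Let $\tilde w_t$ be the run that never freezes, so that $w_k=\tilde w_T$.
Its effective step size is at least $1/(2R^2)$, and $\tau_t$ is independent of $\tilde w_{t-1}$.
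Theorem~\ref{thm:main}(i) gives
\[
\E\,\cL(w_k)=\frac1k\sum_{t=1}^k\E\,\cL(\tilde w_{t-1};\tau_t)\le\frac{(1+\eps)R^2D^2}{k}.
\]

(ii) Each iteration with $\lambda_t=0$ contributes more than $2\theta/R^2$ to the left-hand side of Theorem~\ref{thm:main}(i).
There are thus fewer than $\lfloor k/G\rfloor$ such iterations, and some block of $G$ consecutive iterations contains none.
The iterate is constant during this block and has loss at most $\theta$ on every task.
It never moves again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Splitting bounded budgets keeps the gaps bounded, say by $G$, and changes $k$ by a bounded factor.
Theorem~\ref{thm:main}(ii) gives $w_\infty\in Z$.
Let $E_k=\sum_{t>k}e_t$.
Each task $m$ appears at some $t\in(k,k+G]$, and
$\varrho_m(w_k)\le\varrho_m(w_{t-1})+R\norm{w_{t-1}-w_k}$.
Since $\inf_t\eta_t>0$, this gives
\begin{equation}\label{eq:window}
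\cL(w_k)\le C\,(E_k-E_{k+G})
\end{equation}
for a constant $C$ independent of $k$.

All iterates lie in the closed ball $\mathcal K\subset\Omega$ of radius $2r_\eps(w_\star)$ about $w_\star$.
Take $c$ from Corollary~\ref{cor:loss} for this ball, and put $a=c/(1-2c)$.
For large $k$, that corollary lets us restart \eqref{eq:energy} at time $k$, which gives
\begin{equation}\label{eq:restart}
E_k\le2\cL(w_k)^{2c},\qquad\sup_{t\ge k}\norm{w_t-w_\infty}\le3\cL(w_k)^c.
\end{equation}
Combining \eqref{eq:window} and \eqref{eq:restart}, we get $E_k-E_{k+G}\ge c'E_k^{1+1/(2a)}$ for some $c'>0$.
If some $E_k$ vanishes, the iterates stop and there is nothing to prove.
Otherwise, convexity of $s^{-1/(2a)}$ gives
\[
E_{k+G}^{-1/(2a)}\ge E_k^{-1/(2a)}+\frac{c'}{2a},
\]
so $E_k=O(k^{-2a})$.

Summing \eqref{eq:window} yields $\sum_{t\ge k}\cL(w_t)\le CGE_k=O(k^{-2a})$, which proves both loss bounds.
It also shows that some $t\in[k/2,k]$ has $\cL(w_t)=O(k^{-1-2a})$.
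Apply \eqref{eq:restart} at that time and use $c(1+2a)=a$ to obtain $\norm{w_k-w_\infty}=O(k^{-a})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:global}]
(i) Let $w_\star$ be the limit of the flow, and take $\Omega$ to contain it.
A step from $w$ to $w'$ on task $m$ satisfies $\norm{w'-w}^2\le2\cL(w;m)/\lambda$ and $w'=w-\nabla\cL(w';m)/\lambda$.
Uniformly on compact sets, one cycle therefore maps $w$ to
\[
w-\frac M\lambda\nabla\cL(w)+O(\lambda^{-2}).
\]
By the standard error bound for Euler's method, the iterates follow the flow up to $O(1/\lambda)$ on any fixed time interval.
At some finite time, the flow is within distance $r_1(w_\star)/2$ of $w_\star$.
For large $\lambda$, some iterate is thus within distance $r_1(w_\star)$.
Theorems~\ref{thm:main} and~\ref{thm:poly} apply from that iterate.

(ii) Take $\cL(w;1)=\frac12w^2\cos^2(w^2)$ and $\cL(w;2)=\frac12w^2\sin^2(w^2)$, so that $\cL(w)=w^2/4$.
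Let $p_j=\sqrt{j\pi/2}$.
Apart from $0$, the first task is solved by $\pm p_j$ for odd $j$ and the second by $\pm p_j$ for even $j$.
The gaps $p_{j+1}-p_j$ strictly decrease.
Hence, for $j\ge1$, the solution of the other task nearest to $p_j$ is $p_{j+1}$.
Starting from $w_0=p_2$, we obtain $w_k=p_{k+2}$ and $\cL(w_k)=\pi(k+2)/8$.
\end{proof}

\end{document}
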